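\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Ch}{\widehat{\mathbb C}}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\ii}{{\rm i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}

\title{A Brownian origin for the trivariate wrapped Cauchy copula,\\ with a M\"untz criterion for recovering the path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The bivariate wrapped Cauchy copula was derived from Brownian motion, whereas its trivariate extension is defined by a formula. We show that the trivariate copula also has a Brownian origin. A planar Brownian particle tows rods of distinct lengths whose rear ends cannot slip sideways. In equilibrium, the directions of any three rods follow a trivariate wrapped Cauchy copula, and every such copula arises in this way up to half-turns of its coordinates. We then ask what the directions at a single instant reveal about the motion. For rods of distinct lengths $\ell_1,\ell_2,\ldots$, they almost surely determine the entire past of the path, relative to its present position, if and only if $\sum_j\min(\ell_j,1/\ell_j)^2=\infty$. This holds although the direction is not a continuous function of the length on any interval. An explicit recursion reconstructs the path in the limit of short rods. As a consequence, planar Brownian motion on $[0,1]$ is determined by one complex iterated integral of each order.
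\end{abstract}

\noindent\textbf{Keywords:} angular data, Brownian motion, copula, M\"obius transformation, wrapped Cauchy distribution.

\section{Introduction}

Several standard models for angular data come with a random mechanism that produces them. The wrapped normal distribution is the law of a Brownian motion on the circle at a fixed time, and the wrapped Cauchy distribution is the law of the point at which a planar Brownian motion leaves a disc \cite{MJ,McC}. Such a mechanism gives a meaning to the parameters and suggests where a model should apply. For pairs of angles, Kato \cite{K09} obtained the bivariate wrapped Cauchy copula from the points at which a Brownian particle first meets two concentric circles. This copula underlies the model of \cite{KP} and belongs to the class of circulas studied in \cite{JPK}.

For three angles, Kato, Ley, Loizidou and Mardia \cite{KLLM} introduced the trivariate wrapped Cauchy copula (TWCC). It has an elementary normalizing constant, and its bivariate marginals are all of Kato's type. It is, however, defined by writing down a density. It is natural to ask whether it too comes from Brownian motion, and we have not found this question in the literature. The obvious attempt, with three concentric circles, gives the right bivariate marginals and the wrong joint law.

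We answer the question with a different mechanism, in which a Brownian particle tows several rods. We prove that:
\begin{enumerate}
\item[(i)] in equilibrium, three rods of distinct lengths have directions following the TWCC, and all TWCCs are obtained up to half-turns (Theorem~\ref{thm:twcc});
\item[(ii)] the directions at one instant of rods of distinct lengths $\ell_j$ determine the whole past of the driving path exactly when $\sum_j\min(\ell_j,1/\ell_j)^2=\infty$ (Theorem~\ref{thm:main});
\item[(iii)] an explicit polygon computed from these directions converges in probability to the path when the rods become short, provided that $\sum_j \ell_j^2=\infty$ (Theorem~\ref{thm:algorithm}).
\end{enumerate}
Statement (ii) is the main result. Every rod forgets its initial direction exponentially fast, and yet a large enough collection of rods retains all of the path. For instance, the lengths $\ell_j=j^{-1/2}$ suffice, as do any infinitely many lengths in $[1,2]$, while the lengths $\ell_j=1/j$ do not. We also deduce a sharper form of the theorem of Le Jan and Qian \cite{LQ} that planar Brownian motion is determined by its iterated integrals. Their theorem uses all $2^n$ integrals of order $n$, and ours uses two real linear combinations of them (Corollary~\ref{cor:sig}).

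Section~\ref{sec:review} recalls the two copulas and the earlier work on which we draw. Section~\ref{sec:model} defines the mechanism and identifies its equilibrium. Conditional distributions and continuity are treated in Section~\ref{sec:props}, and the recovery of the path in Section~\ref{sec:recovery}. Section~\ref{sec:discussion} contains some closing remarks.

\section{Wrapped Cauchy copulas and Brownian motion}\label{sec:review}

We identify an angle $u$ with the point $z=e^{\ii u}$ of the unit circle $\Omega$. Densities are taken with respect to the uniform probability measure on $\Omega^d$. The wrapped Cauchy distribution with parameter $\psi$, $|\psi|<1$, has density $(1-|\psi|^2)/|z-\psi|^2$ and moments $E(Z^k)=\psi^k$ for $k\geq0$. The image of the uniform distribution under a M\"obius map preserving $\Omega$ is wrapped Cauchy \cite{McC}.

The bivariate wrapped Cauchy copula BWC$(\rho)$, $0<\rho<1$, has density $(1-\rho^2)/|z_2-\rho z_1|^2$. In the complex form given in Section 4 of \cite{KLLM}, the TWCC has density
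\begin{equation}\label{eq:twcc}
\frac{\{\phi_1^4+\phi_2^4+\phi_3^4-2\phi_1^2\phi_2^2-2\phi_1^2\phi_3^2-2\phi_2^2\phi_3^2\}^{1/2}}{|\phi_1z_1+\phi_2z_2+\phi_3z_3|^2},
\end{equation}
where the $\phi_j$ are nonzero real numbers and one of the $|\phi_j|$ exceeds the sum of the other two. A different extension of the bivariate copula, based on a latent angle, is studied in \cite{CLC}.

Start a planar Brownian motion at the origin and record the directions in which it first meets the circles of radii $r_1<r_2<r_3$. By \cite{K09}, the pair with indices $j<k$ follows BWC$(r_j/r_k)$. The three directions form a Markov chain. Under \eqref{eq:twcc}, on the other hand, the conditional law of each angle depends on both of the others. Hence this construction never gives a TWCC.

Our mechanism is the classical model of a bicycle or hatchet planimeter. Foote \cite{F} showed that transport of the rod along a given front track is a M\"obius map, and \cite{FLT} explains its relation to the development of the track on the hyperbolic plane. The same equations describe uncoupled oscillators driven by common noise. In that setting the stationary law of the phase difference of a pair, which is a one-dimensional problem, has been computed in \cite{NAK,BEU}. To handle more than two rods we use Adler's recutting of polygons \cite{A}, in the matrix form of the Butterfly Lemma of \cite{TT}, and a version of Schur's algorithm \cite{S}. The idea of building a stationary law with several parameters from maps that intertwine the dynamics is familiar from multi-type exclusion processes \cite{FM}.

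Hyperbolic development was used to read off the length of a regular path in \cite{HL}, and to reconstruct piecewise linear paths in \cite{LX}. For Brownian motion it was studied in \cite{BG}. These works start from the development of a finite piece of path. We observe only one point at infinity for each of a sequence of curvatures.

\section{Our proposal: rods towed by a Brownian particle}\label{sec:model}

Let $B=B_1+\ii B_2$, where $B_1$ and $B_2$ are independent standard Brownian motions indexed by $\R$ and vanishing at time $0$. Let $\F_t$ be the $\sigma$-field generated by the increments of $B$ before time $t$. All $\sigma$-fields are completed.

A rod of length $1/r$ has its front end at $B(t)$ and its rear end at $B(t)-e^{\ii U_r(t)}/r$. The rear end may move only in the direction of the rod. This constraint gives
\begin{equation}\label{eq:rod}
dU_r=r\,(\cos U_r\,dB_2-\sin U_r\,dB_1),
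\end{equation}
where the It\^o and Stratonovich readings agree. All rods are towed by the same $B$.

We shall need the linear form of \eqref{eq:rod}, and we shall need it for complex $r$. For $b\in\C$ put
$$
J(b)=\begin{pmatrix}0&b\\ \bar b&0\end{pmatrix},
$$
so that $J(b)$ is Hermitian and $J(b)^2=|b|^2I$. For $r\in\C$ and $s\leq t$, define $G_{s,t}=G_{s,t}(r)$ by $G_{s,s}=I$ and
\begin{equation}\label{eq:G}
dG_{s,t}=\frac r2\,J(\circ\,dB(t))\,G_{s,t}=\frac r2\,J(dB(t))\,G_{s,t}+\frac{r^2}4\,G_{s,t}\,dt.
\end{equation}
Its solution is
\begin{equation}\label{eq:series}
G_{s,t}(r)=e^{r^2(t-s)/4}\sum_{n\geq0}\Big(\frac r2\Big)^nQ_n(s,t),\qquad Q_0=I,\quad Q_n(s,t)=\int_s^tJ(dB(u))\,Q_{n-1}(s,u).
\end{equation}
The squared Frobenius norm of $Q_n(s,t)$ has mean $2\{2(t-s)\}^n/n!$. By Doob's inequality, for fixed $s$ the matrix $G_{s,t}(r)$ is therefore almost surely entire in $r$ and continuous in $(t,r)$. The Stratonovich form shows that $\det G_{s,t}=1$, that $G_{s,t}(r)$ is unitary for imaginary $r$, and that $G_{s,t}(-r)$ is the conjugate of $G_{s,t}(r)$ by $\diag(1,-1)$.

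An invertible matrix $A$ acts on the Riemann sphere $\Ch$ as a M\"obius map, written $A\cdot z$. The process $z(t)=G_{s,t}(r)\cdot z$ satisfies $dz=\frac r2(\circ\,dB-z^2\circ d\bar B)$. For real $r$ the map preserves $\Omega$, and on $\Omega$ this equation is \eqref{eq:rod}.

A \emph{lift} of $z\in\Ch$ is a unit vector $y\in\C^2$ with $y_1/y_2=z$. If $y,y'$ are lifts of $z,w$, put
$$
\chi(z,w)=|\det(y,y')|\leq1,\qquad N(z)=2y_1\bar y_2 .
$$
Thus $\chi$ is the chordal metric, $|N|\leq1$, $|N(z)-N(w)|\leq2\chi(z,w)$, and $N(z)=z$ on $\Omega$. Moreover
\begin{equation}\label{eq:chord}
\chi(A\cdot z,A\cdot w)=\frac{|\det A|\,\chi(z,w)}{\|Ay\|\,\|Ay'\|},\qquad y^*J(b)y=\re\{\overline{N(z)}\,b\}.
\end{equation}
Write $\C_+=\{r:\re r>0\}$. The first proposition constructs the equilibrium by the usual contraction argument for products of random matrices \cite{BL}.

\begin{prop}\label{prop:eq}
Let $r\in\C_+$ and $a=\re r$.
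\begin{enumerate}
\item[(i)] For all $z,w\in\Ch$ and $s\leq t$,
$$
E\,\chi(G_{s,t}\cdot z,G_{s,t}\cdot w)^{1/2}\leq e^{-a^2(t-s)/8}.
$$
\item[(ii)] As $s\to-\infty$, $G_{s,t}(r)\cdot z$ converges in probability to an $\F_t$-measurable limit $Z_r(t)$ that does not depend on $z$. It satisfies $Z_r(t)=G_{s,t}(r)\cdot Z_r(s)$, and $Z_r(t)\in\Omega$ if $r$ is real.
\item[(iii)] Let $s_1,\ldots,s_d\in\C_+$ have real parts at least $a$, and put $\mathbf Z(t)=(Z_{s_j}(t))_{j\leq d}$. The Markov process $(G_{0,t}(s_j)\cdot z_j)_{j\leq d}$ on $\Ch^d$ converges in law to $\mathbf Z(0)$ from every starting point, so this is its only invariant law. For every real Lipschitz function $f$ on $\Ch^d$,
\begin{equation}\label{eq:var}
\var\int_0^tf(\mathbf Z(u))\,du\leq C_f\,t/a^2,
\end{equation}
where $C_f$ depends only on $f$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Let $y$ be a lift of $z$, and put $y(t)=G_{s,t}y$ and $N_t=N(G_{s,t}\cdot z)$. By \eqref{eq:G}, \eqref{eq:chord} and the identity $\re(r^2)+|r|^2=2a^2$, It\^o's formula gives
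$d\|y(t)\|^2=\|y(t)\|^2\{a\re(\bar N_t\,dB)+a^2dt\}$. Hence
\begin{equation}\label{eq:ito}
\log\|G_{s,t}y\|=\frac a2\int_s^t\re(\bar N_u\,dB(u))+\frac{a^2}2\int_s^t\Big(1-\frac{|N_u|^2}2\Big)du.
\end{equation}
It follows that $\|G_{s,t}y\|^{-1}$ is an exponential martingale multiplied by $\exp\{a^2\int_s^t(3|N_u|^2/8-1/2)\,du\}$. Since $|N_u|\leq1$, its mean is at most $e^{-a^2(t-s)/8}$. Now apply \eqref{eq:chord} and the Cauchy--Schwarz inequality.

(ii) For $s'<s$ we have $G_{s',t}=G_{s,t}G_{s',s}$ with independent factors. By (i), the family $G_{s,t}\cdot z$ is Cauchy for the complete metric $E\chi^{1/2}$, and its limit does not depend on $z$. The flow identity passes to the limit. For real $r$, take $z\in\Omega$.

(iii) The matrices $G_{0,t}(s_j)$ have the same joint law as the matrices $G_{-t,0}(s_j)$, so the convergence follows from (ii). Let $P_u$ be the transition operator. By (i), the oscillation of $P_uf$ is at most $C_fe^{-a^2u/8}$. The same bound, with another constant, then holds for the covariance of $f(\mathbf Z(0))$ and $f(\mathbf Z(u))$. Integration gives \eqref{eq:var}.
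\end{proof}

We use versions of $Z_r(t)$ that are continuous in $t$, and we write $Z_r=Z_r(0)$. For $r>0$, $Z_r=e^{\ii U_r}$ is the equilibrium direction at time $0$ of the rod of length $1/r$.

We next transform these directions into independent ones. For $\zeta\in\Omega$ and $\kappa\neq\pm1$, let
$$
A(\kappa,\zeta)=I+\kappa J(\zeta),\qquad A(\kappa,\zeta)\cdot z=\frac{z+\kappa\zeta}{1+\kappa\bar\zeta z}.
$$
The inverse of this map is given by $A(-\kappa,\zeta)$, and for real $\kappa$ it preserves $\Omega$. Given distinct positive numbers $r_1,r_2,\ldots$, put $Z^{(0)}_r=Z_r$ and define recursively
\begin{equation}\label{eq:schur}
\zeta_j=Z^{(j-1)}_{r_j},\qquad Z^{(j)}_r=A(-r/r_j,\zeta_j)\cdot Z^{(j-1)}_r,\quad r\in\C_+\setminus\{r_1,\ldots,r_j\}.
\end{equation}
Then
\begin{equation}\label{eq:Pi}
Z_r=\Pi_n(r)\cdot Z^{(n)}_r,\qquad \Pi_n(r)=A(r/r_1,\zeta_1)\cdots A(r/r_n,\zeta_n),
\end{equation}
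and the map from $(Z_{r_1},\ldots,Z_{r_n})$ to $(\zeta_1,\ldots,\zeta_n)$ is a triangular diffeomorphism of $\Omega^n$.

\begin{prop}\label{prop:indep}
The variables $\zeta_1,\ldots,\zeta_n$ are independent and uniform on $\Omega$. They are independent of the family $(Z^{(n)}_r)$, $r\in\C_+\setminus\{r_1,\ldots,r_n\}$, and this family has the same finite-dimensional distributions as $(Z_r)$.
\end{prop}

\begin{proof}
By induction it is enough to treat $n=1$. Fix $s_1,\ldots,s_d\in\C_+$. Let $P_t$ be the semigroup on $\Ch^d$ from Proposition~\ref{prop:eq}(iii), and let $\mu$ be its invariant law. For $b>0$ such that $bs_j\neq1$ for all $j$, define
$$
T_bf(z_1,\ldots,z_d)=E\,f\big(A(bs_1,\zeta)\cdot z_1,\ldots,A(bs_d,\zeta)\cdot z_d\big),
$$
where $\zeta$ is uniform on $\Omega$.

\emph{The operators $T_b$ commute.} Let $p=c\eta$ and $q=b\zeta$, where $b\neq c$ and $\eta,\zeta\in\Omega$. Put $\omega=(p+q)/(\bar p+\bar q)$, $p'=\omega\bar p$ and $q'=\omega\bar q$. Then $p'+q'=p+q$ and $q'\overline{p'}=p\bar q$. Since $J(p)J(q)=\diag(p\bar q,\bar pq)$, we obtain the recutting identity
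$$
\{I+sJ(p)\}\{I+sJ(q)\}=\{I+sJ(q')\}\{I+sJ(p')\},\qquad s\in\C.
$$
Write $p'=c\eta'$, $q'=b\zeta'$ and $\xi=\eta/\zeta$. Then $\eta'/\zeta'=\bar\xi$ and $\zeta'=\zeta\,(b+c\xi)/(b+c\bar\xi)$. In the coordinates $(\xi,\zeta)$, the map reflects $\xi$ and rotates $\zeta$ by an angle depending on $\xi$. It thus preserves the uniform law on $\Omega^2$, and $T_bT_c=T_cT_b$.

\emph{They commute with $P_t$.} Let $V_1$ and $V_2$ be the real vector fields on $\Ch^d$ whose flows act on the $j$th coordinate by $\exp\{us_jJ(1)/2\}$ and $\exp\{us_jJ(\ii)/2\}$, respectively. By \eqref{eq:G}, the generator of $P_t$ on smooth functions is $L=(V_1^2+V_2^2)/2$. For small $c$, the matrix $A(cs,e^{\ii\alpha})$ is a scalar multiple of $\exp\{(cs+O(c^3))J(e^{\ii\alpha})\}$. Taylor's formula and averaging over $\alpha$ give, uniformly on $\Ch^d$,
$$
T_cf=f+2c^2Lf+O(c^3)
$$
for smooth $f$. Since $T_b$ preserves smooth functions, letting $c\to0$ in $T_bT_cf=T_cT_bf$ yields $T_bLf=LT_bf$. The operators $P_u$ also preserve smooth functions, because $\|G_{0,u}\|$ has moments of all orders. Therefore
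$$
\frac d{du}P_{t-u}T_bP_uf=P_{t-u}(T_bL-LT_b)P_uf=0,
$$
and $T_bP_t=P_tT_b$. So $\mu T_b$ is invariant under $P_t$, and uniqueness gives $\mu T_b=\mu$.

\emph{Conclusion.} Take $s_1=r_1$ and $s_j\neq r_1$ for $j\geq2$, and let $b\to1/r_1$. Then $A(br_1,\zeta)\cdot z\to\zeta$ unless $\zeta=-z$. Hence $(Z_{r_1},Z_{s_2},\ldots,Z_{s_d})$ has the same law as
$$
\big(\zeta,\ A(s_2/r_1,\zeta)\cdot Z_{s_2},\ \ldots,\ A(s_d/r_1,\zeta)\cdot Z_{s_d}\big),
$$
with $\zeta$ uniform and independent of $B$. Inverting the M\"obius maps proves the claim.
\end{proof}

We can now identify the law of three rods.

\begin{thm}\label{thm:twcc}
Let $0<r_1<r_2<r_3$.
\begin{enumerate}
\item[(i)] The pair $(Z_{r_1},Z_{r_2})$ follows {\rm BWC}$(r_1/r_2)$. In particular, $E(Z_{r_1}\bar Z_{r_2})=r_1/r_2$.
\item[(ii)] The triple $(Z_{r_1},Z_{r_2},Z_{r_3})$ follows the TWCC \eqref{eq:twcc} with
\begin{equation}\label{eq:phi}
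\phi_1=r_1(r_3^2-r_2^2),\qquad \phi_2=-r_2(r_3^2-r_1^2),\qquad \phi_3=r_3(r_2^2-r_1^2).
\end{equation}
\item[(iii)] Every TWCC is of this form after relabelling the angles and adding $\pi$ to some of them.
\end{enumerate}
\end{thm}

\begin{proof}
By Proposition~\ref{prop:indep}, the density of $(Z_{r_1},\ldots,Z_{r_n})$ is the Jacobian of the triangular map \eqref{eq:schur}, namely
\begin{equation}\label{eq:jac}
\prod_{1\leq j<k\leq n}\frac{|1-(r_k/r_j)^2|}{|1-(r_k/r_j)\,\bar\zeta_j\,z^{(j-1)}_{r_k}|^2}.
\end{equation}

(i) For $n=2$, \eqref{eq:jac} equals $(r_2^2-r_1^2)/|r_1z_1-r_2z_2|^2$, which is the density of BWC$(r_1/r_2)$.

(ii) Put $\kappa_2=r_2/r_1$, $\kappa_3=r_3/r_1$ and $\lambda=r_3/r_2$. For $n=3$, the denominator of \eqref{eq:jac} is the squared modulus of
$$
(z_2-\kappa_2z_1)(1-\kappa_3\bar z_1z_3)-\lambda(z_3-\kappa_3z_1)(1-\kappa_2\bar z_1z_2).
$$
The terms in $\bar z_1z_2z_3$ cancel, because $\lambda\kappa_2=\kappa_3$. What remains is
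$$
(\lambda\kappa_3-\kappa_2)z_1+(1-\kappa_3^2)z_2+(\kappa_2\kappa_3-\lambda)z_3=\frac{\phi_1z_1+\phi_2z_2+\phi_3z_3}{r_1^2r_2}.
$$
Furthermore $|\phi_2|-\phi_1-\phi_3=(r_2-r_1)(r_3-r_1)(r_3-r_2)>0$. The density is therefore proportional, and hence equal, to \eqref{eq:twcc}.

(iii) Adding $\pi$ to an angle changes the sign of the corresponding $\phi_j$, and a common factor in the $\phi_j$ does not affect \eqref{eq:twcc}. We may thus assume that $(\phi_1,\phi_2,\phi_3)=(p,-1,q)$ with $p,q>0$ and $p+q<1$. Define $m,s,t>0$ by
$$
\cosh m=\frac{1-p^2-q^2}{2pq},\qquad \sinh t=p\sinh m,\qquad \sinh s=q\sinh m.
$$
Then $\cosh t=q+p\cosh m$ and $\cosh s=p+q\cosh m$. Consequently $e^t=q+pe^m$ and $e^{-s}=p+qe^{-m}$, which gives $s+t=m$. For $(r_1,r_2,r_3)=(e^{-s},1,e^t)$, the vector \eqref{eq:phi} is proportional to $(\sinh t,-\sinh m,\sinh s)$, and hence to $(p,-1,q)$.
\end{proof}

The two free parameters of the TWCC are thus ratios of lengths, and the dominant coefficient in \eqref{eq:twcc} belongs to the rod of intermediate length. The rods and the three circles of Section~\ref{sec:review} have the same bivariate marginals.

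\section{Properties of the family of directions}\label{sec:props}

Throughout this section and the next, $r_1,r_2,\ldots$ are distinct positive numbers, in any order, and $\G=\sigma(Z_{r_1},Z_{r_2},\ldots)$. The relevant condition, which resembles the one in the theorem of M\"untz, is
\begin{equation}\label{eq:muntz}
\sum_j\min(r_j,1/r_j)^2=\infty.
\end{equation}
It is unchanged when the $r_j$ are replaced by the lengths $1/r_j$.

\subsection{Conditional distributions and prediction}

\begin{thm}\label{thm:pred}
\begin{enumerate}
\item[(i)] For $r\in\C_+\setminus\{r_1,\ldots,r_n\}$,
\begin{equation}\label{eq:pred}
E\,\chi\big(Z_r,\Pi_n(r)\cdot0\big)^{1/2}\leq\exp\Big(-\frac1{32}\sum_{j=1}^n\epsilon_j^2\Big),\qquad \epsilon_j=\frac{2r_j\re r}{r_j^2+|r|^2}.
\end{equation}
\item[(ii)] If \eqref{eq:muntz} holds, then $Z_r$ is $\G$-measurable for every $r\in\C_+$.
\item[(iii)] Suppose that \eqref{eq:muntz} fails, and let $r>0$ differ from all the $r_j$. Put $\psi=E(Z_r\mid\G)$ and $\varphi_j=\min(r/r_j,r_j/r)$. Then $|\psi|<1$ almost surely, the conditional law of $Z_r$ given $\G$ is wrapped Cauchy with parameter $\psi$, and
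\begin{equation}\label{eq:info}
-E\log(1-|\psi|^2)=-\sum_j\log(1-\varphi_j^2)<\infty.
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
(i) Let $A=A(\kappa,\zeta)$ with $\kappa\in\C_+\setminus\{1\}$ and $\zeta$ uniform. Put $\epsilon=2\re\kappa/(1+|\kappa|^2)\in(0,1)$. For a lift $y$ of $z$, \eqref{eq:chord} gives
$$
\|Ay\|^2=(1+|\kappa|^2)\big[1+\epsilon\re\{\overline{N(z)}\zeta\}\big],\qquad |\det A|=(1+|\kappa|^2)\sqrt{1-\epsilon^2}.
$$
Let $\alpha$ be a uniform angle. The function $x\mapsto E(1+x\cos\alpha)^{-1/2}$ is even and convex on $(-1,1)$, and $|N|\leq1$. Hence
$$
E\,\frac{|\det A|^{1/2}}{\|Ay\|}\leq h:=E\sqrt g,\qquad g=\frac{\sqrt{1-\epsilon^2}}{1+\epsilon\cos\alpha}.
$$
Here $Eg=1$ and $|E(g\cos\alpha)|=(1-\sqrt{1-\epsilon^2})/\epsilon\geq\epsilon/2$. Therefore
$$
\epsilon^2/4\leq(E|g-1|)^2\leq E(\sqrt g-1)^2\,E(\sqrt g+1)^2=4(1-h^2),
$$
so that $h\leq e^{-\epsilon^2/32}$. By \eqref{eq:chord} and the Cauchy--Schwarz inequality,
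$$
E\,\chi(A\cdot z,A\cdot w)^{1/2}\leq e^{-\epsilon^2/32}\chi(z,w)^{1/2}.
$$
Apply this to each of the independent factors of $\Pi_n(r)$, starting from the points $0$ and $Z_r^{(n)}$. The latter is independent of the factors by Proposition~\ref{prop:indep}. In view of \eqref{eq:Pi}, we obtain \eqref{eq:pred}.

(ii) We may assume that $r$ differs from all the $r_j$. The matrix $\Pi_n(r)$ is $\G$-measurable, and $\epsilon_j\geq c\min(r_j,1/r_j)$ with $c=c(r)>0$. So the right side of \eqref{eq:pred} tends to zero.

(iii) By \eqref{eq:Pi}, given $Z_{r_1},\ldots,Z_{r_n}$, the variable $Z_r$ is the image of a uniform variable under a M\"obius map preserving $\Omega$. Its conditional law is thus wrapped Cauchy, say with parameter $\psi_n$ and density $f_n$. A wrapped Cauchy density $f$ with parameter $\psi$ satisfies $\int f\log f=F(\psi):=-\log(1-|\psi|^2)$, so $EF(\psi_n)=E\log f_n(Z_r)$. With $\kappa_j=r/r_j$, the chain rule gives
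$$
f_n(Z_r)=\prod_{j=1}^n\frac{|1+\kappa_j\bar\zeta_jZ_r^{(j)}|^2}{|1-\kappa_j^2|}.
$$
Each $\bar\zeta_jZ^{(j)}_r$ is uniform. By Jensen's formula,
$$
EF(\psi_n)=\sum_{j=1}^n\big\{2\log\max(1,\kappa_j)-\log|1-\kappa_j^2|\big\}=-\sum_{j=1}^n\log(1-\varphi_j^2).
$$
These sums are bounded, since $\sum_j\varphi_j^2<\infty$ and each $\varphi_j<1$. The bounded martingale $\psi_n$ converges to $\psi$. Fatou's lemma and the convexity of $F$ give $EF(\psi)=\lim EF(\psi_n)$. This proves \eqref{eq:info} and shows that $|\psi|<1$. Finally, $E(Z_r^k\mid\G)=\lim\psi_n^k=\psi^k$ for all $k\geq0$, which identifies the conditional law.
\end{proof}

The left side of \eqref{eq:info} is the mutual information between $Z_r$ and the observed directions. It equals the sum of the informations supplied by the individual rods, although the rods are dependent. Theorem~\ref{thm:pred}(iii) includes finite sequences, so this additivity holds in particular for the TWCC.

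\subsection{Discontinuity}

By Theorem~\ref{thm:pred}(ii), the rods with lengths in any interval determine all the others. The next result shows that this is not due to analyticity of $r\mapsto Z_r$. Related irregular dependence on a parameter is known for other products of random matrices \cite{GK}.

\begin{prop}\label{prop:disc}
Every version of $(Z_r)_{r>0}$ is, almost surely, not continuous on any nondegenerate interval.
\end{prop}

\begin{proof}
Fix rationals $0<p<q$. Let $\mathcal E_t$ be the event that $r\mapsto Z_r(t)$ is uniformly continuous on $\mathbb Q\cap[p,q]$. It suffices to show that $P(\mathcal E_0)=0$. Since $G_{s,t}(r)$ is invertible and continuous in $r$, we have $\mathcal E_0=\mathcal E_{-n}\in\F_{-n}$ up to null sets, for every $n$. By Kolmogorov's zero--one law, $P(\mathcal E_0)$ is $0$ or $1$.

Suppose that it is $1$. Extend $Z_r(0)$ to $[p,q]$ by continuity. Then $G_{0,t}(r)\cdot Z_r(0)$ is continuous on $[p,q]\times[0,\infty)$ and has a continuous argument $U_r(t)$. The difference $\Delta(t)=U_q(t)-U_p(t)$ is the total change of argument of $r\mapsto Z_r(t)$ across $[p,q]$, so its law does not depend on $t$. Hence the variables $\Delta(t)-\Delta(0)$ are tight.

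On the other hand, by \eqref{eq:rod}, $\Delta(t)-\Delta(0)$ is a continuous martingale whose quadratic variation grows at the rate $|qZ_q(t)-pZ_p(t)|^2\in[(q-p)^2,(q+p)^2]$. Its second moment is at least $(q-p)^2t$ and its fourth moment is $O(t^2)$. By the Paley--Zygmund inequality, its modulus exceeds $(q-p)\sqrt t/2$ with probability bounded away from zero. This contradicts tightness.
\end{proof}

\section{Recovery of the Brownian path}\label{sec:recovery}

We now come to the main result. Since $B(0)=0$, the $\sigma$-field $\F_0$ is generated by the path $(B(t))_{t\leq0}$.

\begin{thm}\label{thm:main}
Let $r_1,r_2,\ldots$ be distinct positive numbers. Then $\sigma(Z_{r_1},Z_{r_2},\ldots)=\F_0$ if and only if \eqref{eq:muntz} holds.
\end{thm}

The proof rests on the following proposition, in which nothing is assumed about the dependence between the two Brownian motions. Primes denote objects constructed from $B'$.

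\begin{prop}\label{prop:rigid}
Let $B$ and $B'$ be planar Brownian motions indexed by $(-\infty,0]$, vanishing at $0$ and defined on one probability space. If $Z_r=Z'_r$ almost surely for each $r\in\C_+$, then $B=B'$ almost surely.
\end{prop}

As in proofs of the Borg--Marchenko theorem \cite{Ben}, we form the quotient of two transfer matrices and show that it is constant. Here each matrix grows like $e^{cr^2}$ on the real axis, and the cancellation in the quotient has to be obtained by probabilistic estimates. We use the following theorem of Ahlfors and Heins \cite{AH}; see also \cite{Hay}.

\begin{quote}
\emph{Let $v$ be subharmonic in $\C_+$, continuous up to the imaginary axis and zero on it. Suppose that $\tau=\sup_{r\in\C_+}v(r)/\re r$ is finite. Then $v(r)/r\to\tau$ as $r\to\infty$ through real values outside a set $\mathcal N\subset[1,\infty)$ with $\int_{\mathcal N}dr/r<\infty$.}
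\end{quote}

\begin{proof}[Proof of Proposition~\ref{prop:rigid}]
Fix $t>0$. Constants $C$ may depend on $t$ but on nothing else. Write $G(r)=G_{-t,0}(r)$ and
$$
H(r)=G(r)^{-1}G'(r),\qquad v(r)=\log\|H(r)\|,
$$
where $\|\cdot\|$ is the operator norm. The matrix $H$ is entire with determinant $1$. Hence $v$ is continuous, subharmonic and nonnegative. By the properties listed after \eqref{eq:series}, $v$ is even and vanishes on the imaginary axis. All It\^o integrals below involve only one of the two Brownian motions and are taken in its own filtration.

\medskip\noindent
\emph{Step 1: $v$ grows at most linearly in mean.}
Fix $r\in\C_+$ and put $a=\re r$. Let $y$ be a lift of $Z_r(-t)$, and define
$$
\Lambda(r)=\log\|G(r)y\|,\qquad D(r)=\log\|G(r)\|-\Lambda(r)\geq0.
$$
With $N_u=N(Z_r(u))$, formula \eqref{eq:ito} reads
\begin{equation}\label{eq:Lambda}
\Lambda(r)=\frac a2M(r)+\frac{a^2}2\int_{-t}^0\Big(1-\frac{|N_u|^2}2\Big)du,\qquad M(r)=\int_{-t}^0\re(\bar N_u\,dB(u)).
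\end{equation}
We have $EM(r)^2\leq t$, and \eqref{eq:var} applies to the second integral. Thus $\var\Lambda(r)\leq Ca^2$. As $\Lambda(r)$ and $\Lambda'(r)$ have the same law,
\begin{equation}\label{eq:LL}
E|\Lambda(r)-\Lambda'(r)|\leq Ca.
\end{equation}

Next let $e$ be one of the two standard basis vectors of $\C^2$, and let $\tilde N_u$ be the process in \eqref{eq:ito} for the solution started from $e$ at time $-t$. By Proposition~\ref{prop:eq}(i), both $E|\tilde N_u-N_u|^2$ and $E\big||\tilde N_u|^2-|N_u|^2\big|$ are at most $4e^{-a^2(u+t)/8}$. Subtracting the two instances of \eqref{eq:ito} gives
$$
E\big|\log\|Ge\|-\Lambda\big|\leq\frac a2\Big(\frac{32}{a^2}\Big)^{1/2}+\frac{a^2}4\cdot\frac{32}{a^2}=\sqrt8+8.
$$
Since $\|G\|\leq\sqrt2\max_e\|Ge\|$, it follows that
\begin{equation}\label{eq:D}
ED(r)\leq C.
\end{equation}

We now use the hypothesis $Z_r=Z_r'$. Choose $O_0,O,O'\in SU(2)$ whose first columns are lifts of $Z_r$, $Z_r(-t)$ and $Z'_r(-t)$, respectively. Because $G\cdot Z_r(-t)=Z_r$,
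$$
O_0^{-1}GO=\begin{pmatrix}\alpha&\beta\\0&\alpha^{-1}\end{pmatrix}=\diag(\alpha,\alpha^{-1})\,\Gamma,\qquad \Gamma=\begin{pmatrix}1&\beta/\alpha\\0&1\end{pmatrix}.
$$
Here $|\alpha|=e^\Lambda$ and $|\beta|\leq\|G\|$, so $\|\Gamma^{\pm1}\|\leq2e^D$. The same holds for $O_0^{-1}G'O'$, with the same $O_0$. Therefore
$$
O^{-1}HO'=\Gamma^{-1}\diag(\alpha'/\alpha,\alpha/\alpha')\,\Gamma'.
$$
This matrix is triangular with diagonal entries $\alpha'/\alpha$ and $\alpha/\alpha'$, whence
\begin{equation}\label{eq:sandwich}
|\Lambda-\Lambda'|\leq v\leq|\Lambda-\Lambda'|+D+D'+\log4 .
\end{equation}
By \eqref{eq:LL}, \eqref{eq:D} and evenness, $Ev(r)\leq C(1+|r|)$ for all $r\in\C$.

\medskip\noindent
\emph{Step 2: $v$ has a finite slope.}
Let $v^*(R)=\max_{|r|\leq R}v(r)$. Since $v$ is subharmonic and nonnegative, $v^*(R)$ is at most three times the average of $v$ on the circle $|r|=2R$. Hence $Ev^*(R)\leq C(1+R)$, and Fatou's lemma gives $\liminf_{R\to\infty}v^*(R)/R<\infty$ almost surely.

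On the half-disc $\{r\in\C_+:|r|<R\}$, the function $(4/\pi)\re\arctan(r/R)$ is bounded and harmonic. It equals $0$ on the diameter and $1$ on the arc. By the maximum principle,
$$
v(r)\leq\frac4\pi\,v^*(R)\re\arctan(r/R).
$$
Letting $R\to\infty$ along a sequence that realizes the lower limit, we find that the random variable $\tau=\sup_{r\in\C_+}v(r)/\re r$ is almost surely finite.

\medskip\noindent
\emph{Step 3: the slope is zero.}
For real $r>0$ we have $N_u=Z_r(u)\in\Omega$, so the second term of \eqref{eq:Lambda} is deterministic. Put $X(r)=M(r)-M'(r)$. Then $\Lambda-\Lambda'=rX(r)/2$, and \eqref{eq:D} and \eqref{eq:sandwich} give
\begin{equation}\label{eq:X}
E\big|\,|X(r)|-2v(r)/r\,\big|\leq C/r.
\end{equation}
Thus $|X(r)|$ is close to $2\tau$ for most large $r$. We shall see that $X$ varies too slowly to change sign, and yet averages to zero.

Fix an integer $n\geq1$ and $0<\delta\leq1$, and put $s_k=Re^{k\delta}$ for $1\leq k\leq n$. By the theorem of Ahlfors and Heins, almost surely
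$$
\int_S^{S+1}\sum_{k=1}^n\min\Big\{1,\Big|\frac{v(e^{x+k\delta})}{e^{x+k\delta}}-\tau\Big|\Big\}\,dx\longrightarrow0\qquad(S\to\infty).
$$
Taking expectations, we find a deterministic sequence $R\to\infty$ along which $v(s_k)/s_k\to\tau$ in probability for all $k\leq n$. By \eqref{eq:X}, along this sequence
\begin{equation}\label{eq:Xtau}
|X(s_k)|\longrightarrow2\tau\quad\text{in probability},\qquad 1\leq k\leq n.
\end{equation}

By It\^o's isometry and Theorem~\ref{thm:twcc}(i), $E\{M(s_k)M(s_l)\}=te^{-\delta|k-l|}$. The same holds for $M'$, so by Minkowski's inequality
\begin{equation}\label{eq:avg}
E\Big\{\frac1n\sum_{k=1}^nX(s_k)\Big\}^2\leq\frac C{n\delta}.
\end{equation}
The quadratic variation of $M(s_{k+1})-M(s_k)$ is $\int_{-t}^0|Z_{s_{k+1}}(u)-Z_{s_k}(u)|^2du$. It has mean $2t(1-e^{-\delta})\leq2t\delta$. Its variance is at most $C/R^2$, by \eqref{eq:var} with $f(z,w)=|N(z)-N(w)|^2$. The Burkholder--Davis--Gundy inequality, applied to $M$ and to $M'$, yields
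\begin{equation}\label{eq:inc}
E\{X(s_{k+1})-X(s_k)\}^4\leq C(\delta^2+R^{-2}).
\end{equation}

Let $\eta>0$, and suppose that $|X(s_k)|>\eta$ for all $k\leq n$. Either two consecutive values have opposite signs, and so differ by more than $2\eta$, or all the values have the same sign, and their average exceeds $\eta$ in modulus. Combining \eqref{eq:Xtau}, \eqref{eq:avg} and \eqref{eq:inc} with Markov's inequality, and letting $R\to\infty$ along the chosen sequence, we get
$$
P(\tau>\eta)\leq\frac{Cn\delta^2}{\eta^4}+\frac C{n\delta\eta^2}.
$$
Take $\delta=n^{-2/3}$ and let $n\to\infty$. It follows that $\tau=0$ almost surely.

\medskip\noindent
\emph{Step 4: conclusion.}
Since $\tau=0$ and $v$ is even and nonnegative, $v$ vanishes identically. By Liouville's theorem $H(r)=H(0)=I$, that is, $G(r)=G'(r)$ for all $r$. By \eqref{eq:series}, the coefficient of $r$ in $G(r)$ is $-J(B(-t))/2$. Hence $B(-t)=B'(-t)$ almost surely. As $t$ is arbitrary and the paths are continuous, $B=B'$.
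\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Clearly $\G\subset\F_0$. If \eqref{eq:muntz} fails, Theorem~\ref{thm:pred}(iii) exhibits an $\F_0$-measurable variable $Z_r$ that is not $\G$-measurable.

Suppose that \eqref{eq:muntz} holds. On an extension of the probability space, let $B'$ be a copy of $(B(t))_{t\leq0}$ that is conditionally independent of it given $(Z_{r_j})_{j\geq1}$ and has the same conditional law. Then $B'$ is a Brownian motion and $Z'_{r_j}=Z_{r_j}$ for all $j$. By Theorem~\ref{thm:pred}(ii), $Z'_r=Z_r$ almost surely for each $r\in\C_+$. Proposition~\ref{prop:rigid} gives $B'=B$. Therefore
$$
2E\big|B(t)-E\{B(t)\mid\G\}\big|^2=E|B(t)-B'(t)|^2=0,\qquad t\leq0,
$$
and $\F_0\subset\G$.
\end{proof}

Because Proposition~\ref{prop:rigid} applies to every coupling, it also leads to an explicit reconstruction. Let $W(t)=-B(-t)$, $t\geq0$, be the displacement of the particle during the last $t$ units of time.

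\begin{thm}\label{thm:algorithm}
For each $m$, let $r_{m,1},r_{m,2},\ldots$ be distinct positive numbers with $\sum_jr_{m,j}^{-2}=\infty$, and suppose that $\inf_jr_{m,j}\to\infty$ as $m\to\infty$. Define a path $S_m$ from the directions $Z_{r_{m,1}},Z_{r_{m,2}},\ldots$ as follows.
\begin{enumerate}
\item[] Step 1. Compute $\zeta_{m,1},\zeta_{m,2},\ldots$ by the recursion \eqref{eq:schur}.
\item[] Step 2. Put $t_{m,n}=\sum_{j\leq n}2/r_{m,j}^2$.
\item[] Step 3. Output $S_m(t)=\sum_{j:\,t_{m,j}\leq t}2\zeta_{m,j}/r_{m,j}$.
\end{enumerate}
Then $\sup_{t\leq T}|S_m(t)-W(t)|\to0$ in probability, for every $T>0$.
\end{thm}

\begin{proof}
By Proposition~\ref{prop:indep}, the jumps of $S_m$ are independent and centred. The $j$th jump has covariance matrix $(2/r_{m,j}^2)I$, and the jumps are uniformly small. By the Lindeberg form of Donsker's theorem, $S_m$ converges in law to planar Brownian motion. Let $(W,W')$ be the limit in law of $(W,S_m)$ along some subsequence, and put $B'(-t)=-W'(t)$. It suffices to show that $W=W'$.

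Fix $r\in\C_+$, put $a=\re r$, and take $m$ so large that $r$ is not among the $r_{m,j}$. Let $Y_m(t)$ be the product \eqref{eq:Pi} over the indices with $t_{m,j}\leq t$. Its factors are $I+(r/2)J(\Delta S_m)$, where $\Delta S_m$ runs through the jumps, so
$$
Y_m(t)=I+\frac r2\int_0^tY_m(u-)\,J(dS_m(u)).
$$
We use the following case of Theorem 5.4 of \cite{KuP}. If martingales with uniformly bounded jumps and uniformly bounded mean quadratic variations on compact intervals converge in law to a Brownian motion, then the solutions of a fixed linear equation driven by them converge jointly with them to the solution of the limiting It\^o equation. Thus $(S_m,Y_m)$ converges in law to $(W',Y')$, where $dY'=(r/2)Y'J(dW')$ and $Y'(0)=I$.

Multiple Wiener--It\^o integrals are unchanged by reversing time. Comparing the Picard series of $Y'$ with \eqref{eq:series}, we therefore see that
$$
Y'(t)=e^{-r^2t/4}G'_{-t,0}(r).
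$$

Along the subsequence, the variables $(W,Z_r,S_m,Y_m)$ are tight. In any limit, the second component is the given measurable function of the first, and the fourth is the given measurable function of the third. Hence they converge in law to $(W,Z_r,W',Y')$. In \eqref{eq:pred}, the sum of the $\epsilon_j^2$ over the indices with $t_{m,j}\leq t$ tends to $2a^2t$. Passing to the limit gives
$$
E\,\chi\big(Z_r,G'_{-t,0}(r)\cdot0\big)^{1/2}\leq e^{-a^2t/16}.
$$
Letting $t\to\infty$, we obtain $Z_r=Z'_r$ almost surely. This holds for each $r\in\C_+$, so Proposition~\ref{prop:rigid} gives $W=W'$.
\end{proof}

For example, one may observe the single sequence $(Z_{\sqrt j})_{j\geq1}$ and take $r_{m,j}=\sqrt{m+j}$. We end with the consequence for iterated integrals.

\begin{cor}\label{cor:sig}
Define $K_0(t)=1$ and $K_n(t)=\int_0^t\overline{K_{n-1}(u)}\circ dB(u)$ for $n\geq1$. Then
$$
\sigma(K_n(1):n\geq1)=\sigma(B(t):0\leq t\leq1).
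$$
\end{cor}

\begin{proof}
Denote the left side by $\mathcal K$ and the right side by $\mathcal B$, so that $\mathcal K\subset\mathcal B$. By the Stratonovich form of \eqref{eq:G}, the coefficient of $(r/2)^n$ in $G_{0,1}(r)$ is $J(K_n(1))$ for odd $n$ and $\diag(K_n(1),\overline{K_n(1)})$ for even $n$. Hence $G_{0,1}(r)$ is $\mathcal K$-measurable.

Apply Theorem~\ref{thm:main} at time $1$ with $r_j=\sqrt j$. Since $Z_r(1)=G_{0,1}(r)\cdot Z_r(0)$, we get $\F_1\subset\mathcal K\vee\F_0$. The $\sigma$-field $\F_0$ is independent of $\mathcal B$. Therefore every bounded $\mathcal B$-measurable variable $\xi$ satisfies $\xi=E(\xi\mid\mathcal K\vee\F_0)=E(\xi\mid\mathcal K)$.
\end{proof}

\section{Discussion}\label{sec:discussion}

Up to half-turns, the trivariate wrapped Cauchy copula is the equilibrium law of three rods towed by one Brownian particle. Equivalently, it is the law of three oscillators of the form \eqref{eq:rod} that respond with different strengths to the same noise. This suggests a type of data for which the model is a natural candidate.

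The two Brownian constructions considered here agree on pairs and differ greatly beyond them. The directions at which a particle meets concentric circles form a Markov process in the radius. The directions of the rods have the same bivariate laws, but any interval of lengths determines all the other directions and the whole past of the driving path.

Our recovery results concern exact observations. We have obtained no rate of convergence in Theorem~\ref{thm:algorithm} and no bound on the effect of measurement error. When \eqref{eq:muntz} fails, Theorem~\ref{thm:main} shows that the entire past is not determined, but it leaves open whether a recent piece of the path can be.

\end{document}
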